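# Caching and Coded Video Delivery with Asynchronous Demands: The Optimal Rate Within a Factor of $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the video caching model of Yang, Mohammadi Amiri and Gündüz, users with equal caches arrive in random numbers, watch equal-size chunks in order, and leave according to an audience retention rate. The known bounds on the average delivery rate can be arbitrarily far apart. In the limit of large chunks, we determine the optimal rate within a factor of $e$ for every bounded arrival distribution, popularity profile and retention profile. The result holds demand by demand. For every decentralized scheme, even a nonlinear one that codes across chunks, there is a single uncoded random placement of the same size that serves each demand at no more than $e$ times the rate. Requests may therefore be arbitrarily dependent, provided that they are independent of the caches. The upper bound comes from a *nested coded caching* (NCC) scheme, whose delivery is within a factor of $e/2$ of optimal for random uncoded placement with any cache allocation. We also show that allocations with a bounded number of distinct caching fractions can lose an unbounded factor under random arrivals.

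## I. Introduction

Video traffic is concentrated on a limited set of titles, so much of it can be stored at user devices before it is requested. Maddah-Ali and Niesen showed that such caches also allow one coded transmission to serve users with different requests [1]. This gain survives when each user fills its cache at random, without coordination [2].

Yang, Mohammadi Amiri and Gündüz [3] brought two features of streaming into this problem: users start watching at different times, and they may stop before the end. They proposed *partial coded caching* (PCC), computed its average rate for any allocation of the cache among video chunks, and derived a lower bound. They left the gap between the two open. That gap is unbounded, since the lower bound is trivial once a cache can hold one chunk per video.

Two limitations of the existing theory stand in the way of closing it. The first concerns the converse. With a fixed number of users making independent, identically distributed requests, the optimal rate is known within a factor of $2.00884$ for uniform popularity [7]. Nonuniform popularity was studied in [4], [5], and Zhang, Lin and Wang obtained a factor of $55$ for every popularity distribution [6]. These nonuniform results group the files by popularity thresholds that depend on the number of users. The multi-level results of [8] also fix the number of users in each level. With random arrivals, however, one placement must serve audiences of very different sizes.

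The second limitation concerns delivery. When chunks are cached in different proportions, PCC and its relatives pad the shorter terms of each XOR with zeros. Deng and Dong [9] allow a random set of active users and show that a scheme of this type is optimal under random uncoded placement in special cases, such as at most two active users. They give no guarantee in general.

Here we address both limitations for equal caches, equal-size chunks and chunk size tending to infinity. Suppose that the distinct chunks requested in a slot are cached in fractions $q_{(1)}\le q_{(2)}\le\cdots$. The proposed NCC scheme serves the slot at rate

$$\rho=\sum_{k}\prod_{l\le k}(1-q_{(l)}),$$

however often each chunk is requested (Theorem 1). Our main result is that every decentralized scheme admits one choice of fractions for which $\rho$ is at most $e$ times the rate of that scheme, for all demands simultaneously (Theorem 3). This determines the tradeoff of [3] within a factor of $e$. For given fractions and decentralized uncoded placement, no delivery improves on $\rho$ by more than a factor of $e/2$ (Theorem 4). Finally, a bounded number of file groups, which suffices in [5], [6], does not suffice under random arrivals (Theorem 2).

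To our knowledge, this is the first constant-factor characterization, against arbitrary coded placement, that holds for every joint distribution of the requests. In the setting of [6] it lowers the factor to $e$. It does not improve the constant of [7] for uniform popularity and a fixed number of users.

Section II describes the model. Section III presents NCC and its average rate, and Section IV gives the lower bounds. Section V evaluates the bounds in examples, and Section VI concludes. The longer proofs are in the Appendices.

*Notations:* We write $[n]=\{1,\dots,n\}$, and $\mathbbm{1}\{\cdot\}$ is the indicator function. A set used as a subscript collects the corresponding variables, as in $Z_{[k]}=(Z_1,\dots,Z_k)$. The harmonic numbers are $h_n=\sum_{i=1}^n1/i$, with $h_0=0$. MDS stands for maximum distance separable.

## II. System Model

We follow [3]. A server holds $N$ files of $F$ bits, each divided into $B$ chunks of $F/B$ bits. The chunks are independent and uniformly distributed. Chunk $j$ of file $i$ is $W_{ij}$. When the pair $ij$ is immaterial, we index the chunks by $n\in[L]$, where $L=NB$. Each user has a cache of $MF$ bits, with $0\le M\le N$.

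The numbers of arrivals in different slots are independent, with distribution $P_A$ on $\{0,\dots,A_{\max}\}$. Each user independently selects file $i$ with probability $p_i$. It then reaches chunk $j$ with probability $p_{ij}$, where $1=p_{i1}\ge\dots\ge p_{iB}$. A user who arrived in slot $t-j$ and has not left requests its $j$th chunk in slot $t$. At most $K_{\max}=BA_{\max}$ users are therefore active in a slot. We denote their demand vector by $\mathbf d$, and the set of distinct requested chunks by $\mathcal D$.

User $k$ stores $Z_k=\phi_k(W_{[L]})$, where the caching function $\phi_k$ is arbitrary and may be random. The caching functions are independent of the library, the arrivals and the requests. We call a placement *decentralized* if they are independent and identically distributed.

The main converse needs less. We call a placement *exchangeable* if, given any $\mathbf d$, the functions of the $K$ active users are distributed as the first $K$ entries of one fixed exchangeable sequence $\Phi=(\phi_1,\dots,\phi_{K_{\max}})$. This also covers a coordinated placement for a finite population from which the active users are drawn uniformly without replacement.

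In each slot, all parties know $\mathbf d$ and the caching functions of the active users. The server broadcasts a message $X$ whose length depends only on these. Every active user decodes its chunk from $X$ and its cache. Caches are not updated during delivery.

**Definition 1.** A *scheme* is a sequence of placements and delivery codes, indexed by $F$, whose error probability tends to zero for every $\mathbf d$. Let $R^F_{\mathbf d}$ be the expected length of $X$ divided by $F/B$, and let $R_{\mathbf d}=\limsup_{F\to\infty}R^F_{\mathbf d}$. The *average delivery rate* is $\mathbb E[R_{\mathbf d}]$ under the steady-state demand distribution. Its infimum over decentralized schemes is $R^*(M)$.

## III. Nested Coded Caching (NCC)

### A. Placement Phase

We use the placement of [2], [3]. A *cache allocation* is a vector $\mathbf Q$ in

$$\mathcal Q=\Big\{(q_n)\in[0,1]^L:\ \sum_nq_n=MB\Big\}.$$

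Each user independently stores a uniformly random set of $\lfloor q_nF/B\rfloor$ bits of $W_n$, for every $n$. We write $q(\mathcal A)=\sum_{n\in\mathcal A}q_n$.

### B. Delivery Phase

Fix a slot. Requested chunks with fraction $0$ are sent uncoded, and those with fraction $1$ need no transmission. Relabel the other requested chunks as $V_1,\dots,V_s$, with fractions $0<q_1\le\dots\le q_s<1$. Let $\mathcal K_l$ be the set of users requesting $V_l$, and let $\mathcal U_l=\mathcal K_l\cup\dots\cup\mathcal K_s$.

Choose an integer $\nu\ge1/q_1$ and put $\tau_l=\lfloor\nu q_l\rfloor$. Let $m$ be a common multiple of $\tau_1,\dots,\tau_s$, and put

$$m_l=m(\nu-\tau_l)/\tau_l .$$

We work with arrays whose positions are vectors $\omega$ with one coordinate $\omega_k\in[\nu]$ for each user. The *$\tau$-slab* of user $k$ is the set of positions with $\omega_k\le\tau$.

Appendix A shows that, apart from $o(F)$ bits, each $V_l$ can be cut into arrays on $[\nu]^{\mathcal U_1}$ in which every user has cached its $\tau_l$-slab. Each position holds $m$ symbols of a large finite field $\mathbb F$. We take one array from each chunk at a time and keep the name $V_l$ for it.

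The encoder uses two linear operations.

*Spreading at step $l<s$.* The input is an array on $[\nu]^{\mathcal U_{l+1}}$ with $m_{l+1}$ symbols per position. For each $\mathcal S\subseteq\mathcal U_{l+1}$, consider the box

$$\mathcal B_{\mathcal S}=\{\omega:\ \omega_k\le\tau_{l+1}\text{ if and only if }k\in\mathcal S\}.$$

Encode its $m_{l+1}|\mathcal B_{\mathcal S}|$ symbols into $m_l|\mathcal B_{\mathcal S}|$ symbols with an MDS code. Put these back in the same box, $m_l$ per position.

*Syndrome coding at step $l$.* Let $C_l$ be an MDS code with coordinates $[\nu]^{\mathcal K_l}$ and rate $\tau_l/\nu$. The input is $m$ words of this length. Their syndromes contain

$$m(\nu-\tau_l)\nu^{|\mathcal K_l|-1}=m_l\dim C_l$$

symbols in total. Map these symbols linearly and bijectively to $m_l$ codewords of $C_l$.

> **Algorithm 1: The encoder $\mathrm{Enc}_l(V_l,\dots,V_s)$**
>
> 1. View the inputs, which are arrays on $[\nu]^{\mathcal U_l}$, as matrices with rows $[\nu]^{\mathcal K_l}$ and columns $[\nu]^{\mathcal U_{l+1}}$.
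> 2. If $l=s$, set $U=0$. Otherwise, for each row, apply $\mathrm{Enc}_{l+1}$ to that row of $V_{l+1},\dots,V_s$ and spread the result. This gives the corresponding row of $U$.
> 3. Apply syndrome coding to each column of $V_l$. This gives the corresponding column of $T$.
> 4. Return $U+T$, which has $m_l$ symbols per position.

The output of $\mathrm{Enc}_1$ lies in a subspace known to all users. The server sends only its coordinates in a basis of that subspace.

### C. Example

Let users 1 and 2 request $V_1$ with $q_1=1/3$, and let user 3 request $V_2$ with $q_2=2/3$. Take $\nu=3$ and $m=2$, so that $m_1=4$ and $m_2=1$. Each chunk array has $9$ rows, $3$ columns and $54$ symbols.

In each row of $V_2$, user 3 lacks two symbols. The map $\mathrm{Enc}_2$ produces two syndrome symbols, and spreading makes them readable from the first column. Thus $U$ ranges over a space of dimension $9\cdot2=18$.

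Each column of $V_1$ has $12$ syndrome symbols, which become four codewords of a $[9,3]$ code. Thus $T$ ranges over a space of dimension $36$. The two spaces intersect in dimension $3\cdot2=6$, so the server sends $48$ symbols.

Users 1 and 2 each know three rows of $U$. They obtain three rows of $T$, hence all of $T$, and then $V_1$. User 3 knows the first column of $T$, obtains the first column of $U$, and then recovers $V_2$. The rate is $48/54=8/9$. For the same demand, PCC has rate $25/27$ and uncoded delivery has rate $1$.

### D. Average Delivery Rate

For a set $\mathcal D$ of chunks, let $q_{(1)}\le\dots\le q_{(|\mathcal D|)}$ be their fractions. Define

$$\pi_k=\prod_{l=1}^k(1-q_{(l)}),\qquad \rho(\mathbf Q,\mathcal D)=\sum_{k=1}^{|\mathcal D|}\pi_k. \tag{1}$$

Fix a total order $\prec$ on all chunks along which the fractions are nondecreasing, and let

$$\psi_{ij,j'}(z)=e^z\big(1-e^{-p_ip_{ij}z}\big)^{\mathbbm{1}\{j'=j\}}\prod_{i':\,i'j'\prec ij}\big(1-q_{i'j'}+q_{i'j'}e^{-p_{i'}p_{i'j'}z}\big).$$

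**Theorem 1.** *For every $\mathbf Q\in\mathcal Q$, NCC achieves the rate $\rho(\mathbf Q,\mathcal D)$ for every demand vector. In the model of Section II, its average rate is*

$$R_{\rm NCC}(\mathbf Q)=\sum_{i=1}^N\sum_{j=1}^B(1-q_{ij})\prod_{j'=1}^B\left(\sum_{a=0}^{A_{\max}}P_A(a)\,\psi_{ij,j'}^{(a)}(0)\right), \tag{2}$$

*where $\psi^{(a)}$ denotes the $a$th derivative.*

*Proof.* See Appendix A. ∎

**Remark 1.** With equal fractions, (1) is the optimal rate under decentralized uncoded placement found in [10]. A product formula of the same shape appears in [14], where the unequal fractions belong to the users rather than the chunks. Using truncated power series, (2) can be evaluated with a number of arithmetic operations polynomial in $N$, $B$ and $A_{\max}$.

**Remark 2.** NCC is not better than PCC in every slot. If user 2 is removed from the example, PCC has rate $7/9$ while NCC still has rate $8/9$. Since the placements agree, the server can use the cheaper delivery in each slot. The result is never worse than PCC and keeps all the guarantees below.

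### E. Cache Allocation

We choose $\mathbf Q$ to minimize (2), and write

$$\overline R(M)=\min_{\mathbf Q\in\mathcal Q}R_{\rm NCC}(\mathbf Q).$$

The popularity-based allocation of [3] uses only two distinct fractions, and the allocations of [5], [6] use a bounded number. Under random arrivals, no such restriction preserves order-optimality.

**Theorem 2.** *For every integer $J\ge1$ and every $\Gamma>0$, there is an instance with $B=1$ and $R^*(M)>0$ that has the following property. If $\mathbf Q\in\mathcal Q$ has at most $J$ distinct entries, then the placement of Section III-A, followed by any delivery code, has average rate at least $\Gamma R^*(M)$.*

*Proof.* See Appendix B. ∎

## IV. Lower Bound

From now on, entropies are normalized by $F/B$ and conditioned on $\Phi$. We start from a known inequality, [7, Lemma 2] and [11, Lemma 7], and include its proof for the present model.

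**Lemma 1.** *For every exchangeable scheme there is a sequence $\epsilon_F\to0$ such that, for every $\mathbf d$ and all distinct $n_1,\dots,n_s\in\mathcal D$,*

$$R_{\mathbf d}^F+\epsilon_F\ge\sum_{k=1}^sH(W_{n_k}\mid Z_{[k]},W_{n_1},\dots,W_{n_{k-1}}). \tag{3}$$

*Proof.* Choose a user $u_k$ requesting $W_{n_k}$. We have

$$R_{\mathbf d}^F\ge H(X)\ge I(X;Z_{u_1},W_{n_1},\dots,Z_{u_s},W_{n_s}).$$

Expand the right side by the chain rule and keep only the chunk terms. By Fano's inequality, the $k$th of them is at least

$$H(W_{n_k}\mid Z_{u_1},\dots,Z_{u_k},W_{n_1},\dots,W_{n_{k-1}})-o(1).$$

By exchangeability, we may replace $u_1,\dots,u_k$ by $1,\dots,k$. There are finitely many demand vectors, so the error term can be taken uniform. ∎

A coded placement does not come with a cache allocation. Several caches may jointly reveal a chunk about which each alone reveals nothing. The next lemma is the main new step. It extracts one allocation that controls every number of caches and every set of chunks.

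**Lemma 2.** *For every $F$ and every exchangeable placement, there is $\mathbf Q\in\mathcal Q$ such that*

$$I(Z_{[k]};W_{\mathcal A})\le k\,q(\mathcal A)\qquad\text{for all }k\in[K_{\max}],\ \mathcal A\subseteq[L]. \tag{4}$$

The proof, in Appendix C, uses the telescoping argument for symmetric multilevel diversity coding [12]. A version of that argument was brought to caching in [8]. We apply it to fractional sets of chunks through the Lovász extension [13], and then use linear programming duality.

**Theorem 3.** *For every exchangeable scheme with cache size $M$, there is $\mathbf Q\in\mathcal Q$ such that*

$$R_{\mathbf d}\ge\frac1e\,\rho(\mathbf Q,\mathcal D)\qquad\text{for every demand vector }\mathbf d. \tag{5}$$

*Consequently, for all $N$, $B$, $M$, $P_A$, popularities and retention rates,*

$$\frac1e\,\overline R(M)\le R^*(M)\le\overline R(M). \tag{6}$$

*Proof.* Inequality (5) is proved in Appendix C. Averaging it gives the left side of (6), and Theorem 1 gives the right side. ∎

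**Remark 3.** Inequality (5) does not involve the demand distribution. Hence (6) holds, with $\overline R(M)=\min_{\mathbf Q}\mathbb E[\rho(\mathbf Q,\mathcal D)]$, for every distribution on demand vectors of bounded length that is independent of the placement. This includes correlated arrivals and users who skip chunks. The same argument applies to the maximum or any quantile of $R_{\mathbf d}$ in place of its mean.

**Remark 4.** Suppose that $B=1$ and the number of users is fixed. Relabeling the users at random makes any centralized placement exchangeable without changing its average rate. Thus the lower bound in (6) also holds for centralized schemes in the setting of [6].

**Remark 5.** The constant $e$ in (6) cannot be replaced by one below $3/2$. Take $N=1$, $B=2$, $M=1/2$, one arrival per slot and no early departures. Then

$$\overline R(M)=\min_{0\le q\le1/2}(1-q)(1+q)=3/4.$$

Now use an MDS-coded placement, as in [16]. View each chunk as a pair $(x,y)$ of symbols from a field that grows with $F$. User $k$ draws a random field element $\alpha_k$ and stores $x+\alpha_ky$ for both chunks. The server adds user 2's combination of the chunk wanted by user 1 to user 1's combination of the chunk wanted by user 2. Both users decode this sum unless $\alpha_1=\alpha_2$. Hence $R^*(M)\le1/2$.

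For uncoded placement, the guarantee is stronger and holds for each allocation separately.

**Theorem 4.** *Consider a decentralized placement in which each user stores a subset of the library bits, containing on average at most a fraction $q_n$ of $W_n$. For every delivery code and every $\mathbf d$,*

$$R_{\mathbf d}\ \ge\ \max\sum_{k}(1-q_{n_k})^k\ \ge\ \frac2e\,\rho(\mathbf Q,\mathcal D), \tag{7}$$

*where the maximum is over all orderings $n_1,n_2,\dots$ of $\mathcal D$.*

*Proof.* See Appendix D. ∎

The first inequality in (7) is the standard converse for uncoded placement; see [9], [10], [15]. The second shows that NCC is always within $e/2<1.36$ of it.

## V. Numerical Results

We first compare delivery schemes for a fixed allocation. Let $B=1$, and let $A$ users request from $N$ equally popular files. Set $q_1=1/N$ and $q_n=1/2$ for $n>1$. As $A\to\infty$, every file is requested with probability tending to one. Uncoded delivery then has rate $1-1/N+(N-1)/2$, while NCC has rate

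$$(1-1/N)\big(2-2^{-(N-1)}\big)<2.$$

Part 3 of the PCC algorithm [3, Algorithm 3] sends one packet for each set $\mathcal P$ of more than two users. If $\mathcal P$ contains a user requesting the first file, that packet has length at least $q_1^{|\mathcal P|-1}(1-q_1)^{A-|\mathcal P|+1}$. These lengths sum to $(1-q_1)/q_1=N-1$ in the limit. For a fixed allocation, NCC can therefore improve on both PCC and uncoded delivery by an unbounded factor.

| $N$ | PCC, at least | Uncoded | NCC | First bound in (7) |
|---|---|---|---|---|
| 10 | 9 | 5.40 | 1.798 | 1.603 |
| 100 | 99 | 50.49 | 1.980 | 1.926 |
| 1000 | 999 | 500.50 | 1.998 | 1.989 |

We next compare lower bounds. Each term in [3, Theorem 4] has a factor $1-MB/\min_j\lfloor n_j/z_j\rfloor$, with $n_j\le N$ and $z_j\ge1$. That bound is therefore trivial whenever $M\ge N/B$.

For example, take one video with $B=100$, one arrival per slot, no early departures and $M=0.1$. All chunks are requested in every slot. Averaging the first bound in (7) over orderings and using convexity shows that equal fractions minimize $\rho$. Thus $\overline R(M)=9(1-0.9^{100})$, and Theorem 3 gives $3.31\le R^*(M)\le9$. The bound of [3] gives only $R^*(M)\ge0$.

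## VI. Conclusions

For equal caches and large, equal-size chunks, we have determined the optimal rate of asynchronous video delivery within a factor of $e$. Coding in the placement phase can save at most this factor over uncoded random placement, whatever the dependence among the requests. To retain such a guarantee, the allocation must be allowed an unbounded number of distinct fractions.

The best constant in (6) lies between $3/2$ and $e$, and we have not determined it. The arrays used by NCC are exponentially large in the number of active users. We also do not give an efficient algorithm for minimizing (2).

## Appendix A: Proof of Theorem 1

Chunks with fraction $0$ contribute $1$ each to (1) and do not change the later products. Chunks with fraction $1$ contribute nothing. It is therefore enough to treat $V_1,\dots,V_s$. Let $K=|\mathcal U_1|$.

*Forming the arrays.* With probability tending to one, the fraction of $V_l$ cached by exactly the users in $\mathcal S\subseteq\mathcal U_1$ is

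$$q_l^{|\mathcal S|}(1-q_l)^{K-|\mathcal S|}+o(1)$$

for all $l$ and $\mathcal S$, by the law of large numbers as in [2]. On the complementary event, the server sends the chunks uncoded, at vanishing expected cost.

The displayed fraction is, up to $o(1)$, the volume of the region

$$\{y\in(0,1]^K:\ y_k\le q_l\text{ if and only if }k\in\mathcal S\}.$$

Associate position $\omega$ with the cube $\prod_k((\omega_k-1)/\nu,\omega_k/\nu]$. Distribute the bits belonging to $\mathcal S$ among the positions in proportion to the volumes of the intersections of this region with the cubes. Every position receives $\nu^{-K}F/B+o(F)$ bits.

If $\omega_k\le\tau_l$, the cube lies in $\{y_k\le q_l\}$. Hence user $k$ has cached every bit at that position. Fix a field of characteristic two large enough for all the MDS codes. Group the bits into arrays, and send the $o(F)$ leftover bits uncoded.

*Spreading.* We claim that a user's $\tau_l$-slab after spreading determines its $\tau_{l+1}$-slab before spreading. The latter slab of user $k$ is the union of the boxes $\mathcal B_{\mathcal S}$ with $k\in\mathcal S$. In each such box, the $\tau_l$-slab contains

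$$m_l\frac{\tau_l}{\tau_{l+1}}|\mathcal B_{\mathcal S}|=\frac{m(\nu-\tau_l)}{\tau_{l+1}}|\mathcal B_{\mathcal S}|\ge m_{l+1}|\mathcal B_{\mathcal S}|$$

coded symbols. The MDS property proves the claim. Spreading is also injective, since $m_l\ge m_{l+1}$.

*Decoding.* We show by downward induction on $l$ that each user in $\mathcal U_l$ can decode from its cached slabs and its $\tau_l$-slab of the output of $\mathrm{Enc}_l$.

Let $k\in\mathcal K_l$. Its $\tau_l$-slab consists of $\dim C_l$ whole rows, which form an information set of $C_l$. Since $\tau_l\le\tau_i$ for $i>l$, the user knows these rows of $V_{l+1},\dots,V_s$, and hence of $U$. It obtains the same rows of $T$, and so all of $T$. This gives the syndromes of $V_l$. A word is determined by its syndrome and its values on an information set, so the user recovers $V_l$.

Now let $k\in\mathcal U_{l+1}$. Its $\tau_l$-slab consists of whole columns. The user knows these columns of $V_l$, and hence of $T$, so it obtains its $\tau_l$-slab of $U$. By the spreading claim, it knows its $\tau_{l+1}$-slab of the output of $\mathrm{Enc}_{l+1}$ in every row. The induction hypothesis applies row by row.

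*Rate.* Write the rank of $\mathrm{Enc}_l$ as $\rho_l\,m\nu^{|\mathcal U_l|}$, and put $\rho_{s+1}=0$. Let $\mathcal Y$ be the space of all output rows, of dimension $m_l\nu^{|\mathcal U_{l+1}|}$. Let $E\subseteq\mathcal Y$ be the space of possible rows of $U$, of dimension $\rho_{l+1}m\nu^{|\mathcal U_{l+1}|}$.

The arrays $U$ and $T$ depend on disjoint inputs. They range over $\mathbb F^{\nu^{|\mathcal K_l|}}\otimes E$ and $C_l\otimes\mathcal Y$, respectively, and these spaces intersect in $C_l\otimes E$. The rank is therefore

$$\big(\nu^{|\mathcal K_l|}-\dim C_l\big)\dim E+\dim C_l\,\dim\mathcal Y.$$

Dividing by $m\nu^{|\mathcal U_l|}$ gives

$$\rho_l=(1-\tau_l/\nu)(1+\rho_{l+1}).$$

Thus $\rho_1$ equals (1) with the fractions $\tau_l/\nu$. Letting $\nu$ grow sufficiently slowly with $F$ achieves (1).

*Averaging.* We can rewrite (1) as

$$\sum_{ij}(1-q_{ij})\,\mathbbm{1}\{ij\in\mathcal D\}\prod_{i'j'\prec ij}\big(1-q_{i'j'}+q_{i'j'}\mathbbm{1}\{i'j'\notin\mathcal D\}\big).$$

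Requests with different chunk indices $j'$ come from different arrival slots. They are independent, so the expectation factors over $j'$.

Given $a$ arrivals in the relevant slot, the probability that no $W_{i'j'}$ with $i'\in\mathcal T$ is requested is

$$\Big(1-\sum_{i'\in\mathcal T}p_{i'}p_{i'j'}\Big)^a=\frac{d^a}{dz^a}\Big[e^z\prod_{i'\in\mathcal T}e^{-p_{i'}p_{i'j'}z}\Big]_{z=0}.$$

Write $\mathbbm{1}\{ij\in\mathcal D\}=1-\mathbbm{1}\{ij\notin\mathcal D\}$ and expand the products. This gives (2). ∎

## Appendix B: Proof of Theorem 2

We use Theorem 1 and the first inequality in (7), neither of which depends on Theorem 2.

Let $G=J+1$, and let $u$ be a positive multiple of $4G$. Form $G$ groups of files, with $u^{g+1}$ files in group $g$, and set $M=Gu$. For a large integer $v$, give each file in group $g$ popularity proportional to $v^{-2g}$. Let

$$P_A(v^{2g-1})=u^{-g},\qquad g\in[G],$$

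and put the remaining probability on zero arrivals.

Given $v^{2g-1}$ arrivals, the expected number of requests for a file in group $g'$ has order $v^{2(g-g')+1}$. As $v\to\infty$, this tends to infinity for $g'\le g$ and to zero for $g'>g$. Fix $v$ so large that, for every $g$, the set $\mathcal D$ is exactly the union of groups $1,\dots,g$ with conditional probability at least $1-1/N$. Call this event $\mathcal E_g$.

Assign the fraction $u^{-g}$ to group $g$. This uses memory $Gu$. On $\mathcal E_g$ we have $\rho\le\sum_{k\ge1}(1-u^{-g})^k<u^g$, and always $\rho\le N$. Hence

$$R^*(M)\le\sum_gu^{-g}(u^g+1)\le G+1.$$

Also $R^*(M)>0$ by Theorem 3, since $M<N$ and every file is requested with positive probability.

Now let $\mathbf Q$ have at most $J$ distinct entries. Let $\theta_g$ be a median entry in group $g$. At least half of that group has fraction at least $\theta_g$, so the cache constraint gives $\theta_g\le2Gu^{-g}$.

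Two of the $G$ medians coincide, say $\theta_g=\theta_{g'}$ with $g<g'$. Hence $\theta_g\le2Gu^{-g-1}$. Group $g$ contains at least $s=u^{g+1}/(4G)$ files with fraction at most $\theta_g$. On $\mathcal E_g$, (7) gives

$$R_{\mathbf d}\ge s(1-\theta_g)^s\ge s(1-s\theta_g)\ge s/2.$$

The average rate is thus at least $\frac12u^{-g}\cdot\frac s2=u/(16G)$. Taking $u\ge16G(G+1)\Gamma$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

### A. Proof of Lemma 2

Define

$$g_k(\mathcal A)=\frac1kH(Z_{[k]}\mid W_{\mathcal A}),\qquad f_k(\mathcal A)=g_k(\emptyset)-g_k(\mathcal A)=\frac1kI(Z_{[k]};W_{\mathcal A}).$$

By exchangeability, $H(Z_k\mid Z_{[k-1]},W_{\mathcal A})$ is nonincreasing in $k$. This gives Han's inequality in the form

$$g_k(\mathcal A)\ge g_{k+1}(\mathcal A)\ge0. \tag{8}$$

For $n\notin\mathcal A$, independence of the chunks gives

$$f_k(\mathcal A\cup\{n\})-f_k(\mathcal A)=\frac1k\big(1-H(W_n\mid Z_{[k]},W_{\mathcal A})\big).$$

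This is nondecreasing in $\mathcal A$. Hence $f_k$ is supermodular, and $f_k(\emptyset)=0$.

Consider minimizing $\sum_nq_n$ subject to $q_n\ge0$ and $q(\mathcal A)\ge f_k(\mathcal A)$ for all $k$ and $\mathcal A$. This linear program is feasible and bounded. By duality, its value is the maximum of $\sum_{k,\mathcal A}\alpha_{k,\mathcal A}f_k(\mathcal A)$ over nonnegative weights satisfying

$$\sum_k\sum_{\mathcal A\ni n}\alpha_{k,\mathcal A}\le1\qquad\text{for every }n.$$

Fix such weights. Let $\mathbf 1_{\mathcal A}$ be the indicator vector of $\mathcal A$, and put

$$\mathbf u_k=\sum_{l\le k}\sum_{\mathcal A}\alpha_{l,\mathcal A}\mathbf 1_{\mathcal A}\in[0,1]^L,\qquad\mathbf u_0=\mathbf 0.$$

For a set function $f$ and $\mathbf u\in[0,1]^L$, let

$$\hat f(\mathbf u)=\int_0^1f(\{n:u_n>y\})\,dy.$$

If $f$ is supermodular and $f(\emptyset)=0$, then $\hat f$ is the restriction of a concave, positively homogeneous function on the nonnegative orthant [13]. It is therefore superadditive, and $\hat f(\alpha\mathbf 1_{\mathcal A})=\alpha f(\mathcal A)$. It follows that

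$$\sum_{\mathcal A}\alpha_{k,\mathcal A}f_k(\mathcal A)\le\hat f_k(\mathbf u_k)-\hat f_k(\mathbf u_{k-1})=\hat g_k(\mathbf u_{k-1})-\hat g_k(\mathbf u_k).$$

By (8), $0\le\hat g_{k+1}(\mathbf u_k)\le\hat g_k(\mathbf u_k)$. Summing over $k$ therefore bounds the dual objective by

$$\hat g_1(\mathbf 0)=H(Z_1)\le MB.$$

We have obtained nonnegative $q_n$ satisfying (4), with sum at most $MB$. Replacing each $q_n$ by $\min\{q_n,1\}$ preserves (4), because adding one chunk to $\mathcal A$ increases the left side by at most $1$. Finally, increase the entries within $[0,1]$ until their sum is $MB$. ∎

### B. A Bound from One Set of Requested Chunks

Fix $F$, an allocation $\mathbf Q$ satisfying (4), and a demand $\mathbf d$. Write $R=R_{\mathbf d}^F+\epsilon_F$.

For $s\ge1$, let $r_s$ be the least integer $r\ge0$ with $h_s-h_r\le1$, and set

$$b_s=r_s(h_s-h_{r_s}),\qquad c_s=s-r_s-b_s,\qquad\eta_s=eb_s-(s-1).$$

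The expression $r(h_s-h_r)$ is familiar from the secretary problem [17], and it is the source of the constant $e$.

**Lemma 3.** *If $\mathcal A\subseteq\mathcal D$ has $s\ge1$ elements and $\sigma=q(\mathcal A)$, then*

$$R\ge b_s+c_s(1-\sigma). \tag{9}$$

*Proof.* We average over orderings, as in [7], [11]. Let $n_1,\dots,n_s$ be a uniformly random ordering of $\mathcal A$, and put

$$\delta_k=\mathbb E\big[H(W_{n_k}\mid Z_{[k]},W_{n_1},\dots,W_{n_{k-1}})\big],\qquad S_k=\sum_{l\le k}\delta_l.$$

Lemma 1 gives $R\ge S_k$ for every $k\le s$.

Expand $H(W_{\mathcal A}\mid Z_{[k]})$ by the chain rule in this random order. For $l<k$, the $l$th term has mean at most $\delta_l$, by dropping caches from the conditioning. For $l\ge k$, it has mean at most $\delta_k$, by dropping chunks and using the symmetry of the ordering. Together with (4), this gives

$$s-k\sigma\le S_{k-1}+(s-k+1)\delta_k=(s-k+1)S_k-(s-k)S_{k-1}.$$

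For $s=1$, this is (9). For $s\ge2$, put $r=r_s$, so that $1\le r\le s-1$. Divide by $(s-k)(s-k+1)$ and sum over $k=1,\dots,s-r$. We obtain

$$\frac{S_{s-r}}r\ge\sum_{k=1}^{s-r}\frac{s(1-\sigma)+(s-k)\sigma}{(s-k)(s-k+1)}=s(1-\sigma)\Big(\frac1r-\frac1s\Big)+\sigma(h_s-h_r).$$

Multiplying by $r$ gives (9). ∎

### C. Estimates for the Coefficients

**Lemma 4.** *For every $s\ge1$, we have $\eta_s\ge0$, $c_s\ge1/2$, and*

$$c_{s+1}-c_s\le\min\{\eta_s,\eta_{s+1}\}\,(c_{s+1}+3c_s). \tag{10}$$

*Proof.* The first values are below. The last two rows are rounded down.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $r_s$ | 0 | 1 | 1 | 2 | 2 | 2 | 3 | 3 | 3 | 4 |
| $b_s$ | 0 | 1/2 | 5/6 | 7/6 | 47/30 | 19/10 | 319/140 | 743/280 | 2509/840 | 2131/630 |
| $c_s$ | 1 | 0.5 | 1.166 | 0.833 | 1.433 | 2.1 | 1.721 | 2.346 | 3.013 | 2.617 |
| $\eta_s$ | 0 | 0.359 | 0.265 | 0.171 | 0.258 | 0.164 | 0.193 | 0.213 | 0.119 | 0.194 |

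For $s\le9$, the left side of (10) is positive only at $s=2,4,5,7,8$. There it equals $2/3,\ 3/5,\ 2/3,\ 5/8,\ 2/3$, while the right side exceeds $0.70,\ 0.67,\ 1.04,\ 1.44,\ 1.19$, respectively.

Now let $s\ge10$ and $r=r_s\ge4$. We use DeTemple's inequality [18]: with $\gamma$ denoting Euler's constant,

$$0<h_n-\gamma-\ln(n+\tfrac12)<\frac1{24n^2}\qquad(n\ge1).$$

For $n\ge3$, it implies $h_n-\gamma<\ln(n+0.517)$, since $0.017/(n+0.517)\ge1/(24n^2)$.

By the definition of $r$, we can write $h_s-h_r=1-\lambda/r$ with $0\le\lambda<1$. Then $b_s=r-\lambda$ and $h_s-1=(1-\lambda)h_r+\lambda h_{r-1}$. Concavity of the logarithm gives

$$\ln(s+\tfrac12)-1<h_s-\gamma-1<\ln(b_s+0.517).$$

Hence $\eta_s>1.5-0.517e>0.09$.

Next, $h_s-h_n\le\ln(s/n)$ for $1\le n\le s$, so $r\le\lceil s/e\rceil$. The integer $t=s-r$ therefore satisfies $t+1>0.632s$ and $t\ge6$. Thus

$$c_s=\sum_{i=1}^t\frac i{r+i}\ge\frac{t(t+1)}{2s}>1.89.$$

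The increment of $n(h_s-h_n)$ from $n$ to $n+1$ is $h_s-h_n-1$, so $r_s$ maximizes this expression. Consequently $b_{s+1}\ge b_s+r/(s+1)$. We also have $r_{s+1}\ge r\ge b_s\ge(s-1)/e$. Writing $\Delta=c_{s+1}-c_s$, we get

$$\Delta\le1-\frac{s-1}{e(s+1)}<0.7.$$

Finally, $0.91\Delta<0.637<0.36c_s$. This says that $\Delta<0.09(c_{s+1}+3c_s)$, which proves (10). ∎

### D. Completing the Proof

We show that $\rho(\mathbf Q,\mathcal D)\le eR$. The case $\mathcal D=\emptyset$ is trivial. Let $\ell=|\mathcal D|\ge1$ and $\sigma_k=q_{(1)}+\dots+q_{(k)}$.

*Case 1: $\sigma_\ell\le1$.* Since $\pi_k\le1-q_{(k)}$, Lemmas 3 and 4 give

$$eR\ge eb_\ell+ec_\ell(1-\sigma_\ell)\ge\ell-\sigma_\ell\ge\rho.$$

*Case 2: $\sigma_\ell>1$.* Let $s$ be the largest index with $\sigma_s\le1$, so that $1\le s<\ell$. Put

$$\theta=q_{(s+1)}>0,\qquad x=(1-\sigma_s)/\theta\in[0,1).$$

Set $\pi_0=1$ and $q_{(\ell+1)}=1$. The sum $\sum_{k=1}^{\ell+1}\pi_{k-1}q_{(k)}$ telescopes to $1$. Hence

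$$\rho+1-\frac1\theta=\sum_{k=1}^{\ell+1}\pi_{k-1}\Big(1-\frac{q_{(k)}}\theta\Big)\le\sum_{k=1}^s\Big(1-\frac{q_{(k)}}\theta\Big)=s-\frac{\sigma_s}\theta.$$

Here the terms with $k>s$ are nonpositive, and $\pi_{k-1}\le1$ in the others. Therefore

$$\rho\le s+x-1. \tag{11}$$

Apply Lemma 3 to the $s$ and to the $s+1$ requested chunks with the smallest fractions. This gives

$$R\ge b_s+c_sx\theta,\qquad R\ge b_{s+1}-c_{s+1}(1-x)\theta.$$

Add these inequalities with weights $(1-x)c_{s+1}$ and $xc_s$, so that $\theta$ cancels. With $w=(1-x)c_{s+1}+xc_s>0$ and $\eta=\min\{\eta_s,\eta_{s+1}\}$, we obtain

$$
\begin{aligned}
w\big(eR-(s+x-1)\big)&\ge(1-x)c_{s+1}(\eta_s-x)+xc_s(\eta_{s+1}+1-x)\\
&\ge\eta w-x(1-x)(c_{s+1}-c_s).
\end{aligned}\tag{12}
$$

If $c_{s+1}\le c_s$, the last expression is nonnegative. Otherwise, using $1\ge4x(1-x)$,

$$w=(1-x)(c_{s+1}-c_s)+c_s\ge x(1-x)(c_{s+1}+3c_s),$$

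and it is nonnegative by (10). Thus (11) and (12) give $\rho\le eR$.

For each $F$, we have now found $\mathbf Q_F\in\mathcal Q$ such that

$$\rho(\mathbf Q_F,\mathcal D)\le e(R_{\mathbf d}^F+\epsilon_F)\qquad\text{for all }\mathbf d.$$

The set $\mathcal Q$ is compact and $\rho$ is continuous. Any limit point of $\mathbf Q_F$ therefore satisfies (5). ∎

## Appendix D: Proof of Theorem 4

Let $\theta_b$ be the probability that a user stores bit $b$ of $W_n$. A bit stored by none of $k$ users is independent of their caches and of all other bits. For $n\notin\mathcal A$, independence of the caching functions and Jensen's inequality give

$$H(W_n\mid Z_{[k]},W_{\mathcal A})=\frac BF\sum_b(1-\theta_b)^k\ge(1-q_n)^k.$$

Lemma 1 now proves the first inequality in (7).

For the second, discard the chunks with fraction $1$, and suppose that $\ell\ge1$ remain. Define

$$\xi_l=-\ln(1-q_{(l)}),\qquad y_k=\sum_{l\le k}\xi_l,\qquad\bar y_s=\frac1s\sum_{k\le s}y_k.$$

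Then $\pi_k=e^{-y_k}$. Begin an ordering with the $s$ least-cached chunks, listed in decreasing order of their fractions. By the arithmetic–geometric mean inequality, the maximum in (7) is at least

$$\sum_{l=1}^s(1-q_{(l)})^{s-l+1}\ge s(\pi_1\cdots\pi_s)^{1/s}=se^{-\bar y_s}.$$

Choose $s\in[\ell]$ to maximize the last expression, and call its value $\Lambda$. It remains to prove that $\rho\le e\Lambda/2$.

For $1\le k<\ell$, we have

$$\Delta_k:=\bar y_{k+1}-\bar y_k=\frac1{k(k+1)}\sum_{l=1}^kl\,\xi_{l+1}.$$

This is half a weighted average of $\xi_2,\dots,\xi_{k+1}$. The $\xi_l$ are nondecreasing, so $\Delta_k$ is nondecreasing. Put $\Delta_0=0$ and $\Delta_\ell=\infty$. Also put $\lambda_k=\ln(1+1/k)$ and $\lambda_0=\infty$.

The choice of $s$ gives $\lambda_s\le\Delta_s$ and $\Delta_{s-1}\le\lambda_{s-1}$. Hence $\beta=\max\{\Delta_{s-1},\lambda_s\}$ satisfies

$$\lambda_s\le\beta\le\lambda_{s-1},\qquad\bar y_k\ge\bar y_s+\beta(k-s)\quad(k\in[\ell]).$$

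Let $z_k=\bar y_s+\beta(2k-1-s)$. The last inequality says that $\sum_{l\le k}(y_l-z_l)\ge0$ for every $k\le\ell$. Since $\pi_k$ is nonincreasing, summation by parts gives $\sum_k\pi_k(y_k-z_k)\ge0$. Using $e^{-z_k}\ge\pi_k(1+y_k-z_k)$, we conclude that

$$\rho\le\sum_{k=1}^\infty e^{-z_k}=\Lambda\,\frac{e^{\beta s}}{2s\sinh\beta}. \tag{13}$$

The last factor is log-convex in $\beta$, and it is decreasing when $s=1$. Its maximum over the permitted interval is therefore attained at $\beta=\lambda_t$, where $t\in\{s-1,s\}$ and $t\ge1$. In either case its value is

$$\Big(1+\frac1t\Big)^t\frac{t+1}{2t+1}.$$

With $x=1/t$, the assertion that this is at most $e/2$ is equivalent to

$$(1+x)\ln(1+x)-x\le x\ln(1+x/2).$$

Both sides vanish at $x=0$. The derivative of the right side minus that of the left is

$$\frac x{2+x}-\ln\Big(1+\frac x{2+x}\Big)\ge0.$$

Thus (13) gives $\rho\le e\Lambda/2$. ∎

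## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[3] Q. Yang, M. Mohammadi Amiri, and D. Gündüz, "Audience-retention-rate-aware caching and coded video delivery with asynchronous demands," arXiv:1808.04835, 2018.

[4] U. Niesen and M. A. Maddah-Ali, "Coded caching with nonuniform demands," *IEEE Trans. Inf. Theory*, vol. 63, no. 2, 2017.

[5] M. Ji, A. M. Tulino, J. Llorca, and G. Caire, "Order-optimal rate of caching and coded multicasting with random demands," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, 2017.

[6] J. Zhang, X. Lin, and X. Wang, "Coded caching under arbitrary popularity distributions," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

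[7] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019; arXiv:1702.04563.

[8] J. Hachem, N. Karamchandani, and S. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[9] Y. Deng and M. Dong, "Decentralized caching under nonuniform file popularity and size: Memory-rate tradeoff characterization," arXiv:2303.03182, 2023.

[10] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[11] C.-Y. Wang, S. Saeedi Bidokhti, and M. Wigger, "Improved converses and gap results for coded caching," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018; arXiv:1702.04834.

[12] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

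[13] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[14] S. Wang, W. Li, X. Tian, and H. Liu, "Coded caching with heterogeneous cache sizes," arXiv:1504.01123, 2015.

[15] S. Sahraei, P. Quinton, and M. Gastpar, "The optimal memory-rate trade-off for the non-uniform centralized caching problem with two files under uncoded placement," arXiv:1808.07964, 2018.

[16] Y.-P. Wei and S. Ulukus, "Novel decentralized coded caching through coded prefetching," in *Proc. IEEE Inf. Theory Workshop*, 2017.

[17] J. P. Gilbert and F. Mosteller, "Recognizing the maximum of a sequence," *J. Amer. Statist. Assoc.*, vol. 61, 1966.

[18] D. W. DeTemple, "A quicker convergence to Euler's constant," *Amer. Math. Monthly*, vol. 100, no. 5, 1993.
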